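\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\textup{\texttt{OPT}}}
\newcommand{\SAM}{\textup{\texttt{SAM}}}
\newcommand{\RR}{\textup{\texttt{RR}}}
\newcommand{\LIST}{\textup{\texttt{LIST}}}
\newcommand{\IDLE}{\textup{\texttt{IDLE}}}
\newcommand{\marg}{\operatorname{marg}}
\newcommand{\prc}{\mathrm{prec}}
\newcommand{\sched}[3]{\mathrm{#1}\,|\,#2\,|\,#3}
\newcommand{\wC}{\sum w_jC_j}

\title{One Sample against a Prophet: Scheduling NBUE Jobs\\ with Precedence Constraints or on Unrelated Machines}
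\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-preemptive scheduling of jobs with independent random sizes to minimize the expected total weighted completion time. The scheduler sees one sample of each size and does not know the distributions. The benchmark is a prophet who knows the realized sizes. We assume that sizes are new better than used in expectation (NBUE), which covers all distributions with increasing hazard rate.

We show that one sample gives competitive ratio $2$ on a single machine with arbitrary precedence constraints. It also gives ratio $2$ on unrelated machines with known speeds and no precedence constraints, if all weights are equal or all speeds are $0$ or $1$. These bounds cannot be improved even with full knowledge of the distributions. For general weights and speeds we obtain $2.62$, or $6.86$ with release dates. For identical machines with precedence constraints and release dates we obtain $3+2\sqrt2$. All policies run in polynomial time. On related machines with precedence constraints, no constant is possible even with known distributions. Hence, for every combination of these machine environments and constraints, one sample gives a constant ratio exactly when full knowledge does.
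\end{abstract}

\section{Introduction, Motivation, and Model}\label{sec:intro}

On a single machine, the total weighted completion time $\sum_j w_jC_j$ is minimized by sorting the jobs by weight over size~\cite{Smith}. For random sizes, the rule stays optimal in expectation if each size is replaced by its mean~\cite{Rothkopf}. Under bounds on the variances, constant-factor approximations are also known for parallel machines~\cite{MSU}, for precedence constraints~\cite{SU}, and for unrelated machines~\cite{SSU}. These policies take the mean processing times as input, and they are compared with the best policy that knows the distributions.

Te Rietmole and Uetz~\cite{RU} proposed to replace the means by a single sample per job. They considered one machine without further constraints, and the rule \SAM\ that sorts by weight over sampled size. They showed that \SAM\ can be worse than a uniformly random order, and found three classes of distributions on which it is not. One of their motivations was a theorem of Rubinstein, Wang and Weinberg~\cite{RWW}: in the classical prophet inequality, one sample per item achieves the optimal ratio, so full knowledge of the distributions is no better in the worst case. For scheduling, they raised the question of which adversary one should compare with.

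This paper shows that scheduling has a counterpart of that theorem, and that it reaches well beyond sorting. The adversary is the prophet who knows all realized sizes and schedules optimally. Some assumption on the distributions is then unavoidable. We use one that is standard in stochastic scheduling~\cite{MSU}, namely that sizes are independent and \emph{new better than used in expectation} (NBUE). Under this assumption, one sample gives ratio $2$ on a single machine with arbitrary precedence constraints. No policy does better, even with known distributions and unlimited computation. The factor is a computational barrier as well: under a variant of the Unique Games Conjecture, it is hard to improve already for deterministic sizes~\cite{BK}.

We then treat every combination of identical, related or unrelated machines with release dates and precedence constraints. A constant ratio is possible from one sample unless precedence constraints are combined with different speeds. In that case it is impossible even with known distributions. For identical machines with precedence constraints and release dates, our ratio is $3+2\sqrt2$. This equals the guarantee of Skutella and Uetz~\cite{SU} for NBUE jobs, which requires the means and is relative to the best policy rather than the prophet. Theorem~\ref{thm:main} lists all bounds. It also extends them beyond NBUE, in terms of one parameter of the distributions.

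These results do not follow by running an approximation algorithm on the sample. A schedule can be nearly optimal for the sample and still lose an unbounded factor on the real sizes (Example~\ref{ex:overfit}). We use two principles instead. The first says that \emph{a sample can replace preemption}. Simulate any preemptive single machine algorithm that does not look at the sizes, such as round robin~\cite{MPT}, on the sample. Then run the real jobs without preemption, in the order in which their samples finished. For NBUE sizes, no job finishes later in expectation than under the preemptive algorithm. The second principle bounds the real cost of an \emph{exact} optimum for the sample by the sum of the marginal costs of the jobs.

Several ingredients come from earlier work. The preemptive algorithm that we simulate, and its competitive ratio, are due to J\"ager and Warode~\cite{JW}. In the first principle, the sample plays the role that a random $\alpha_j$-point plays when means are known~\cite{GQSSW,Schulz}. Paying for jobs with idle time is the idea behind the Delay List algorithm~\cite{CMNS,SU}. On unrelated machines we use the matching formulation of~\cite{Horn,BCS}, a variant of Skutella's convex program~\cite{Skutella}, and the inner product technique of Cole et al.~\cite{CCGMO}.

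The closest earlier comparisons with the realized optimum are~\cite{SSS,SouzaSteger}. They bound the expected ratio of list scheduling on identical machines, with known means and without precedence constraints. Single-sample prophet inequalities have been studied extensively for selection and allocation problems, see e.g.~\cite{AKW,RWW,CD}. Recent work on scheduling with predictions or random signals, e.g.~\cite{BIL,CLLS}, uses preemption to recover from wrong information. Our policies never interrupt a job.

\section{Preliminaries: Machine Scheduling by Samples}\label{sec:prelim}

There are $n$ jobs with weights $w_j>0$ and independent sizes $P_j\ge0$ with means $0<\mu_j<\infty$. There are $m$ machines, and job $j$ takes time $P_j/v_{ij}$ on machine $i$. A speed $v_{ij}=0$ means that $j$ cannot run on $i$. Such pairs are omitted from all sums, and each job can run somewhere. We use the three-field notation with machine environments $1$ (one machine of speed $1$), $\mathrm P$ (all speeds $1$), $\mathrm Q$ ($v_{ij}=v_i$) and $\mathrm R$ (arbitrary speeds). An instance may also have release dates $r_j\ge 0$, and a partial order $\prec$ of precedence constraints. All data other than the sizes and their distributions are known at time $0$. A job that has been started runs to completion.

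A job thus has one random size, also on unrelated machines. With an independent draw for each machine, a prophet could gain a factor $m$ already on a single exponential job.

Policies are non-anticipatory: they learn about $P_j$ only by running job $j$. They may leave machines idle and may be randomized. A \emph{single-sample policy} receives at time $0$ a vector $S=(S_1,\dots,S_n)$, which is an independent copy of $P=(P_1,\dots,P_n)$. An \emph{informed policy} knows the distributions.

\begin{definition}
Let $\OPT(p)$ be the minimum of $\sum_jw_jC_j$ over all feasible schedules for the sizes $p$. A policy is \emph{$\rho$-competitive} on a class of instances if $\E[\sum_jw_jC_j]\le\rho\,\E[\OPT(P)]$ on every instance of the class.
\end{definition}

We will often use that $\E[\OPT(S)]=\E[\OPT(P)]$. No informed policy beats the prophet, so a $\rho$-competitive policy is also a $\rho$-approximation in the usual sense of stochastic scheduling.

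A sample misleads the scheduler when it is much smaller than the mean. The following parameter limits how often this happens.

\begin{definition}
The \emph{restart ratio} of a size $X$ is the least $\kappa\in[1,\infty]$ such that
\begin{equation}\label{eq:kappa}
\E[X]\,\Prob[X\le t]\ \le\ \kappa\,\E[\min\{X,t\}]\qquad\text{for all }t>0 .
\end{equation}
For finite $\kappa\ge1$, a \emph{$\kappa$-instance} is an instance in which all sizes have restart ratio at most $\kappa$.
\end{definition}

The quotient $\E[\min\{X,t\}]/\Prob[X\le t]$ is the expected time to finish a job that is restarted with a fresh size every $t$ time units~\cite{LSZ}, which explains the name. A finite restart ratio forces $X>0$ almost surely, and then \eqref{eq:kappa} also holds for $t=0$ and $t=\infty$. The first counterexample in~\cite{RU} has an atom at zero, so its restart ratio is infinite.

A size $X$ is NBUE if $\E[(X-t)^+]\le\E[X]\,\Prob[X>t]$ for all $t\geq 0$. Since $(X-t)^+=X-\min\{X,t\}$, \emph{NBUE is the same as restart ratio $1$}. Examples are deterministic, uniform and exponential sizes, and all distributions with increasing hazard rate.

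Heavy tails are compatible with a finite restart ratio. If $X$ has distribution function $H$ and a density bounded by $d$, then
\[
\E[\min\{X,t\}]=\int_0^t(1-H(s))\,ds\ \ge\ \frac1d\int_0^t(1-H)\,dH\ \ge\ \frac{H(t)}{2d},
\]
so the restart ratio is at most $2d\,\E[X]$. This covers lognormal distributions, for instance.

We also need \eqref{eq:kappa} for monotone functions in place of thresholds.

\begin{lemma}\label{lem:monotone}
If $X$ has restart ratio at most $\kappa<\infty$ and $\gamma:[0,\infty)\to[0,\infty)$ is non-increasing, then
\[
\E[X]\,\E[\gamma(X)]\le\kappa\,\E\Big[\int_0^X\gamma(t)\,dt\Big].
\]
\end{lemma}
\begin{proof}
For $y\ge0$, the set $\{t:\gamma(t)>y\}$ is an initial interval of $[0,\infty)$, of length $t_y\in[0,\infty]$ say. Then $\Prob[\gamma(X)>y]\le\Prob[X\le t_y]$ and $\int_0^X\gamma(t)\,dt=\int_0^\infty\min\{X,t_y\}\,dy$. Apply \eqref{eq:kappa} with $t=t_y$ and integrate over $y$.
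\end{proof}

The question that we address is the following.
\[
\boxed{\text{For which scheduling problems is one sample enough to compete with the prophet?}}
\]

\section{The Prophet as Adversary}\label{sec:prophet}

We first record what is impossible even with known distributions. For $\kappa=1$, the instance is the familiar one with identical exponential jobs, cf.~\cite{MPT}.

\begin{proposition}\label{prop:lower}
For every $\kappa\ge1$, no informed policy is better than $2\kappa$-competitive on the $\kappa$-instances of $\sched{1}{}{\sum C_j}$.
\end{proposition}
\begin{proof}
Take $n$ jobs of weight $1$ whose sizes are distributed as $X$. Whichever job a policy starts next has expected size $\E[X]$, so the expected cost is at least $\binom{n+1}2\E[X]$. The prophet sorts by size and pays $n\E[X]+\binom n2\E[\min\{X,X'\}]$, where $X'$ is an independent copy of $X$. As $n\to\infty$, the quotient tends to $\E[X]/\E[\min\{X,X'\}]$.

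For $\kappa=1$, let $X$ be exponential. The limit is then $2$. For $\kappa>1$, let $0<\varepsilon<\min\{1,\kappa-1\}$. Let $X$ be exponential with mean $1$ with probability $1-\varepsilon$, and equal to $(\kappa-1)/\varepsilon>1$ otherwise. Both components satisfy $\Prob[X\le t]\le\E[\min\{X,t\}]$, and hence so does the mixture. Its restart ratio is therefore at most $\E[X]=\kappa-\varepsilon$. Finally, $\E[\min\{X,X'\}]\le\frac12+2\varepsilon+\varepsilon(\kappa-1)$. Let $\varepsilon\to0$.
\end{proof}

Our main result is that one sample attains this bound, or comes within a constant factor of it, wherever a bounded ratio is possible. Write $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$, there are polynomial-time single-sample policies with the following competitive ratios on $\kappa$-instances.
\begin{center}\upshape
\begin{tabular}{clcc}
\toprule
& Problem & Ratio & NBUE sizes\\
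\midrule
(a) & $\sched{1}{\prc}{\wC}$ & $2\kappa$ & $2$\\
(b) & $\sched{R}{}{\sum C_j}$ & $2\kappa$ & $2$\\
(c) & $\sched{R}{}{\wC}$ with all $v_{ij}\in\{0,1\}$ & $2\kappa$ & $2$\\
(d) & $\sched{R}{}{\wC}$ & $\varphi^2\kappa$ & $<2.62$\\
(e) & $\sched{P}{r_j,\prc}{\wC}$ & $(1+\sqrt{2\kappa})^2$ & $<5.83$\\
(f) & $\sched{R}{r_j}{\wC}$ & $(1+\varphi\sqrt\kappa)^2$ & $<6.86$\\
\bottomrule
\end{tabular}
\end{center}
The ratios in \textup{(a)--(c)} are optimal, even among informed policies. For $\sched{Q}{\prc}{\wC}$ with exponential sizes, every informed policy has competitive ratio $\Omega(\log n/\log\log n)$.
\end{theorem}

The policies for (c), (d) and (f) are randomized. Only those for (e) and (f) use the value of $\kappa$, to set one parameter. Optimality follows from Proposition~\ref{prop:lower}. The upper bounds are proved in Section~\ref{sec:results}, and the last statement in Section~\ref{sec:negative}.

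\begin{corollary}\label{cor:dichotomy}
Fix $\kappa\ge1$ and one of the environments $1,\mathrm P,\mathrm Q,\mathrm R$, with or without release dates, and with or without precedence constraints. For the objective $\wC$ on $\kappa$-instances, the following are equivalent.
\begin{enumerate}
\item Some single-sample policy has a constant competitive ratio.
\item Some informed policy has a constant competitive ratio.
\item The problem does not combine precedence constraints with the environment $\mathrm Q$ or $\mathrm R$.
\end{enumerate}
\end{corollary}
\begin{proof}
An informed policy can draw its own sample, so 1 implies 2. The problems excluded in 3 contain $\sched{Q}{\prc}{\wC}$, so 2 implies 3. All other problems are special cases of (e) or (f), so 3 implies~1.
\end{proof}

\section{Two Ways to Use a Sample}\label{sec:tools}

A schedule that is good for the sample need not be good for the real sizes, even for NBUE jobs on one machine.

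\begin{example}\label{ex:overfit}
Take $n$ exponential jobs with mean $1$ and weight $1$, and one job with weight $W=n^{5/2}$ and deterministic size $1/W$. The exponential jobs alone give $\E[\OPT(P)]\ge n(n+3)/4$. Schedule first the exponential job with the smallest sample, then the heavy job, and then the others by increasing sample. The smallest sample has mean $1/n$. Evaluated on $S$, this order therefore has expected cost $n(n+3)/4+O(n^{3/2})$, which is optimal up to a factor $1+o(1)$. Evaluated on $P$, the heavy job alone has expected cost at least $W$, so the order loses a factor $\Omega(\sqrt n)$.
\end{example}

We give two ways of choosing a schedule that avoid this effect. Throughout this section and the next, the instance is a $\kappa$-instance.

\subsection{Simulating a Preemptive Algorithm}

\begin{definition}
A \emph{non-clairvoyant algorithm} $A$ processes jobs with sizes $s\in(0,\infty)^n$ preemptively on one machine of speed $1$, ignoring release dates. At each time it divides the machine among the \emph{available} jobs, that is, the unfinished jobs whose predecessors are all finished. It does so by a deterministic rule that sees only the weights, the precedence constraints, the current time and the completion times so far. We require that $A$ finishes all jobs on every input $s$, and write $T_j(s)$ for the completion time of job $j$.
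\end{definition}

Note that $j\prec k$ implies $T_j(s)<T_k(s)$. We write $T_j$ for $T_j(S)$. The next lemma bounds the real work of the jobs whose samples have finished by the time spent in the simulation. The offset $x$ will be needed for parallel machines.

\begin{lemma}\label{lem:simulate}
For every non-clairvoyant algorithm, every job $k$ and every constant $x\ge0$,
\[
\sum_{j=1}^n\mu_j\,\Prob[T_j\le T_k+x]\ \le\ \kappa\,\big(\E[T_k]+x\big).
\]
\end{lemma}
\begin{proof}
Let $Y_j$ be the amount of processing that job $j$ receives up to time $T_k+x$ in the run on $S$. Since $\sum_jY_j\le T_k+x$, it suffices to show that $\mu_j\Prob[T_j\le T_k+x]\le\kappa\,\E[Y_j]$ for each $j$.

Fix $j$ and condition on all samples other than $S_j$. Consider the \emph{reference run}, in which the other jobs have their sampled sizes and $j$ never finishes. Let $\tau$ be $x$ plus the completion time of $k$ in this run, with $\tau=\infty$ if $k$ does not finish. Let $t\in[0,\infty]$ be the processing that $j$ receives in this run up to time $\tau$. If $\tau=\infty$ then $t=\infty$, since otherwise the algorithm would never finish $j$ when its size exceeds $t$. Neither $\tau$ nor $t$ depends on $S_j$.

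The run on $S$ agrees with the reference run until $j$ has received $S_j$ units of processing. There are two cases.
\begin{itemize}
\item If $S_j>t$, the two runs agree up to time $\tau<\infty$. Hence $T_k+x=\tau<T_j$ and $Y_j=t$.
\item If $S_j\le t$, then $T_j\le\tau$. Either $T_j\le T_k$, or $k$ finishes while the two runs still agree, in which case $T_k+x=\tau$. Either way, $T_j\le T_k+x$ and $Y_j=S_j$.
\end{itemize}
Thus $T_j\le T_k+x$ holds exactly when $S_j\le t$, and $Y_j=\min\{S_j,t\}$. The claim follows from \eqref{eq:kappa} and independence of the samples.
\end{proof}

\subsection{Optimizing Exactly for the Sample}

The second tool applies when the cost of a solution is linear in the sizes. Identify each solution with its vector of coefficients, and let $G\subseteq\mathbb R^n_{\ge0}$ be a non-empty compact set of such vectors. For $p\in\mathbb R^n_{\geq 0}$, let
\[
F(p)=\min_{g\in G}\,g\cdot p,
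\]
and let $g(p)$ be any measurable choice of a minimizer. Let $p^{(j)}$ be the vector $p$ with its $j$th entry replaced by $0$. The \emph{total marginal cost} is
\[
\marg(p)=\sum_{j=1}^n\big(F(p)-F(p^{(j)})\big).
\]

\begin{lemma}\label{lem:follow}
$\E[g(S)\cdot P]\le\kappa\,\E[\marg(S)]$.
\end{lemma}
\begin{proof}
As $S$ and $P$ are independent, the left side equals $\sum_j\mu_j\E[g_j(S)]$. Fix $j$ and condition on all samples other than $S_j$. Let $f(t)$ and $\gamma(t)$ be the values of $F$ and $g_j$ when the $j$th entry is $t$. The minimizer for $t$ is feasible for every $t'$, so
\[
f(t')\le f(t)+\gamma(t)(t'-t)\qquad\text{for all }t,t'\ge0 .
\]
Thus $\gamma(t)$ is a supergradient of the concave Lipschitz function $f$. It follows that $\gamma$ is non-increasing and that $\int_0^{S_j}\gamma(t)\,dt=f(S_j)-f(0)=F(S)-F(S^{(j)})$. Apply Lemma~\ref{lem:monotone}, remove the conditioning, and sum over $j$.
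\end{proof}

The integral formula in this proof is the envelope identity known from one-parameter mechanism design~\cite{AT}. It is the step that needs an exact minimizer.

\section{Problems for Which One Sample Suffices}\label{sec:results}

We apply Lemma~\ref{lem:simulate} to precedence constraints and Lemma~\ref{lem:follow} to unrelated machines.

\subsection{One Machine with Precedence Constraints}

\begin{definition}
For a non-clairvoyant algorithm $A$, the policy $\LIST(A)$ simulates $A$ on the sample. It then runs the real jobs in non-decreasing order of $T_j$, breaking ties by index.
\end{definition}

This order respects the precedence constraints. The next theorem compares $\LIST(A)$, job by job, with running $A$ preemptively on the real sizes. For NBUE sizes there is no loss at all.

\begin{theorem}\label{thm:list}
On one machine without release dates, $\LIST(A)$ satisfies $\E[C_k]\le\kappa\,\E[T_k(P)]$ for every job $k$ of a $\kappa$-instance.
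\end{theorem}
\begin{proof}
We have $C_k\le\sum_jP_j\,\mathbf 1[T_j\le T_k]$, and $P$ is independent of $S$. Lemma~\ref{lem:simulate} with $x=0$ gives $\E[C_k]\le\kappa\,\E[T_k(S)]=\kappa\,\E[T_k(P)]$.
\end{proof}

For $A$ we take the round robin algorithm \RR\ of J\"ager and Warode~\cite{JW}, which can be simulated in polynomial time. Let $W(t)$ be the total weight of the jobs unfinished at time $t$. Each unfinished job $k$ gets a share $w_k/W(t)$ of the machine. If $k$ is available, it uses the share itself. Otherwise it passes the share to an available predecessor, chosen by a fixed rule. The following bound is from~\cite{JW}. We include a short proof of the form that we need.

\begin{lemma}\label{lem:rr}
For an instance on $m$ identical machines, with any precedence constraints and release dates, \RR\ satisfies $\sum_kw_kT_k(s)\le2m\,\OPT(s)$ for all $s\in(0,\infty)^n$.
\end{lemma}
\begin{proof}
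Let $a_k=\int_0^{T_k(s)}dt/W(t)$. The share of job $l$ performs $w_la_l$ units of work in total, all of it on $l$ and its predecessors. By time $T_k(s)$ it has performed $w_l\min\{a_k,a_l\}$ units. The machine is never idle, so
\[
\sum_kw_kT_k(s)=\sum_{k,l}w_kw_l\min\{a_k,a_l\}.
\]
Let $C^*$ be the completion times of an optimal schedule for $s$. The set $\{l:C^*_l\le C^*_k\}$ is closed under taking predecessors, so its total size is at least $\sum_{l:\,C^*_l\le C^*_k}w_la_l$. Its total size is also at most $mC_k^*$. Therefore
\[
m\,\OPT(s)\ \ge\sum_{k,l:\ C^*_l\le C^*_k}w_kw_l\,a_l\ \ge\ \frac12\sum_{k,l}w_kw_l\min\{a_k,a_l\}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:list} and Lemma~\ref{lem:rr} with $m=1$ give part (a) of Theorem~\ref{thm:main}.

\begin{corollary}
$\LIST(\RR)$ is $2\kappa$-competitive on the $\kappa$-instances of $\sched{1}{\prc}{\wC}$.
\end{corollary}

Without precedence constraints, \RR\ finishes the samples in non-increasing order of $w_j/S_j$. In that case $\LIST(\RR)$ is the rule \SAM\ of~\cite{RU}.

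\subsection{Identical Machines with Precedence Constraints and Release Dates}

On several machines, an important job may be waiting for a predecessor while other machines are free. Filling these machines with long jobs can block the important job later. The Delay List algorithm~\cite{CMNS,SU} therefore starts a job out of order only after an amount of idle time proportional to its mean. We do not know the means. Instead, we let the accumulated idle time serve as the clock of the simulation.

\begin{definition}
Let $A$ be a non-clairvoyant algorithm and $\beta>0$. The policy $\IDLE(A,\beta)$ computes the times $T_j$ from the sample. Let $I(t)$ be the idle time of the real schedule up to time $t$, summed over all machines. Job $j$ is \emph{admitted} once $I(t)\ge\beta T_j$. It is \emph{ready} if it is released, has not been started, and all its predecessors are finished. Whenever a machine is free and some admitted job is ready, the policy starts such a job, say the one of smallest index.
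\end{definition}

While no job is running, $I(t)$ grows at rate $m$. So every job is eventually admitted and finished. The next theorem is part (e) of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:idle}
$\IDLE(\RR,\beta)$ is $(\kappa+\beta)(2+1/\beta)$-competitive on the $\kappa$-instances of $\sched{P}{r_j,\prc}{\wC}$. For $\beta=\sqrt{\kappa/2}$ this ratio is $(1+\sqrt{2\kappa})^2$.
\end{theorem}
\begin{proof}
Let $B_j$ denote the start time of job $j$. Fix a job $k$, and let
\[
\ell_k=\max\big\{r_{j_1}+P_{j_1}+\dots+P_{j_{q-1}}\ :\ q\ge1,\ j_1\prec\dots\prec j_q=k\big\}.
\]
No feasible schedule starts $k$ before $\ell_k$, so
\begin{equation}\label{eq:chain}
\sum_kw_k(\ell_k+P_k)\le\OPT(P).
\end{equation}
Put $x=m\ell_k/\beta$. This is a function of $P$, and hence independent of $S$. The quantity $mB_k$ is the sum of the idle time and the busy time before $B_k$. We bound the two separately.

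\emph{Idle time.} Build a chain backwards from $k$. If the current job has a predecessor that finishes after the current job's release date, move to a predecessor that finishes last. Otherwise stop. Let $j_1\prec\dots\prec j_q=k$ be the resulting chain. Job $j_1$ becomes ready at time $r_{j_1}$, and each later job of the chain becomes ready when the previous one finishes. So at every time in $[r_{j_1},B_k)$, either one of $j_1,\dots,j_{q-1}$ is running, or a job of the chain is ready and waiting.

When $k$ is admitted, the accumulated idle time is $\beta T_k$, and all predecessors of $k$ have been admitted too. From then on, no machine is idle while a job of the chain is ready and waiting. The other times before $B_k$ have total length at most $\ell_k$. Hence
\begin{equation}\label{eq:idle}
I(B_k)\le\beta T_k+m\ell_k=\beta\,(T_k+x).
\end{equation}

\emph{Busy time.} The busy time before $B_k$ is at most $\sum_jP_j\,\mathbf 1[B_j<B_k]$. The event $B_j<B_k$ is decided before anything about $P_j$ is observed, so it is independent of $P_j$. If it occurs, then $j$ is admitted before $B_k$, and \eqref{eq:idle} gives $T_j\le T_k+x$. The expected busy time is therefore at most
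\[
\sum_j\mu_j\,\Prob[B_j<B_k]\ \le\ \sum_j\mu_j\,\Prob[T_j\le T_k+x]\ \le\ \kappa\,\E[T_k+x].
\]
The last step is Lemma~\ref{lem:simulate}, applied conditionally on $P$.

Adding the two bounds gives $m\,\E[B_k]\le(\kappa+\beta)\,\E[T_k+x]$. Since $C_k=B_k+P_k$ and $(\kappa+\beta)/\beta\ge1$, we obtain
\[
\E[C_k]\le(\kappa+\beta)\Big(\frac{\E[T_k]}m+\frac{\E[\ell_k+P_k]}\beta\Big).
\]
Multiply by $w_k$, sum over $k$, and use Lemma~\ref{lem:rr} and \eqref{eq:chain}.
\end{proof}

\subsection{Unrelated Machines with Equal Weights}

On unrelated machines, a small sample can do additional harm by sending a long job to a very slow machine. With equal weights it is nevertheless optimal to trust the sample completely. The reason is that the total marginal cost is at most twice the optimum. The next theorem is part (b) of Theorem~\ref{thm:main}. From now on, write $p_{ij}=p_j/v_{ij}$.

\begin{theorem}\label{thm:unit}
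On the $\kappa$-instances of $\sched{R}{}{\sum C_j}$, it is $2\kappa$-competitive to use the machine assignment and the job orders of an optimal schedule for the sample.
\end{theorem}
\begin{proof}
For $h=1,\dots,n+1$, let \emph{slot} $(i,h)$ be the $h$th position from the end on machine $i$. Placing job $j$ in this slot costs $h\,p_{ij}$. For positive sizes, a minimum cost matching of the jobs to slots fills the slots $1,\dots,n_i$ of each machine $i$, for some $n_i\le n$. These matchings correspond to the optimal schedules, which can thus be found in polynomial time~\cite{Horn,BCS}.

Let $G$ contain one vector for each matching, with $g_j=h/v_{ij}$ if job $j$ is in slot $(i,h)$. Then $F(p)=\OPT(p)$ for positive $p$, and the cost of the policy is $g(S)\cdot P$. By Lemma~\ref{lem:follow}, it suffices to prove $\marg(p)\le2F(p)$ for all positive $p$.

Fix an optimal matching for $p$. By linear programming duality there are numbers $\lambda_j$ and $\pi_{ih}\ge0$ with
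\[
\lambda_j\le h\,p_{ij}+\pi_{ih}\quad\text{for all }i,j,h,\qquad F(p)=\sum_j\lambda_j-\sum_{i,h}\pi_{ih}.
\]
Equality holds in the constraints of matched pairs, and $\pi_{ih}=0$ for empty slots. Replacing $\lambda_j$ by $0$ gives a feasible dual solution for $p^{(j)}$, so $F(p)-F(p^{(j)})\le\lambda_j$. Hence $\marg(p)\le F(p)+\sum_{i,h}\pi_{ih}$.

If job $j$ is in slot $(i,h)$, then
\[
h\,p_{ij}+\pi_{ih}=\lambda_j\le(h+1)\,p_{ij}+\pi_{i,h+1},
\]
so $\pi_{ih}\le p_{ij}+\pi_{i,h+1}$. Since $\pi_{i,n_i+1}=0$, it follows that $\pi_{ih}$ is at most the total processing time in the slots $h,\dots,n_i$ of machine $i$. This is the completion time of $j$. Summing over all jobs gives $\sum_{i,h}\pi_{ih}\le F(p)$.
\end{proof}

\subsection{Unrelated Machines with Arbitrary Weights}

With arbitrary weights, optimizing for the sample is NP-hard, and Lemma~\ref{lem:follow} does not allow approximate minimizers. We therefore minimize a convex upper bound exactly.

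A \emph{fractional assignment} is a vector $x\ge0$ with $\sum_ix_{ij}=1$ for each job $j$. For given sizes $p$, define
\[
L(x)=\sum_{i,j}w_jp_{ij}x_{ij},\qquad
\langle x,y\rangle=\frac12\sum_i\sum_{j,k}x_{ij}\,y_{ik}\min\{w_kp_{ij},\,w_jp_{ik}\},\qquad
\Phi(x)=\langle x,x\rangle .
\]
The symmetric form $\langle\cdot,\cdot\rangle$ is positive semidefinite, because
\[
\Phi(x)=\frac12\sum_i\int_0^\infty\Big(\sum_{j:\ p_{ij}/w_j>t}w_jx_{ij}\Big)^2dt .
\]
An integral assignment $x$, sequenced by Smith's rule on each machine, costs $\Phi(x)+L(x)/2$. This is the objective of Skutella's relaxation~\cite{Skutella}. We double its linear term.

\begin{definition}
The \emph{convex policy} computes a fractional assignment $x$ that minimizes $\Phi+L$ for the sizes $S$. It sends each job $j$ independently to machine $i$ with probability $x_{ij}$. Machine $i$ runs its jobs in non-increasing order of $w_jv_{ij}/S_j$, breaking ties by index.
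\end{definition}

This convex quadratic program can be solved exactly in polynomial time~\cite{KTK}. The next theorem gives parts (c) and (d) of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:convex}
The convex policy is $\varphi^2\kappa$-competitive on the $\kappa$-instances of $\sched{R}{}{\wC}$. If all speeds are $0$ or $1$, it is $2\kappa$-competitive.
\end{theorem}
\begin{proof}
For a fractional assignment $x$, and an order $\sigma_i$ of the jobs for each machine $i$, define
\[
g_j(x,\sigma)=\sum_i\frac{x_{ij}}{v_{ij}}\Big(w_j+\frac12w_jx_{ij}+\sum_{k\text{ after }j\text{ in }\sigma_i}w_kx_{ik}\Big).
\]
Let $G$ be the compact set of all these vectors. Assigning the jobs independently according to $x$ and using the orders $\sigma$ has expected cost at most $g(x,\sigma)\cdot p$, for all sizes $p$. Indeed, one gets the exact expectation by dropping the terms $\frac12w_jx_{ij}$.

Moreover, $g(x,\sigma)\cdot p\ge\Phi(x)+L(x)$, with equality if each $\sigma_i$ follows Smith's rule for $p$. Hence $F(p)$ is the minimum of $\Phi+L$ over all fractional assignments. The policy thus selects a minimizer $g(S)$, and its expected cost is at most $\E[g(S)\cdot P]$. By Lemma~\ref{lem:follow}, it remains to bound $\marg(p)$ for positive $p$.

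Fix $p$, let $f=\Phi+L$, and let $x$ be a fractional assignment that minimizes $f$. Put $\lambda_j=\min_i\partial f(x)/\partial x_{ij}$. By optimality, $x_{ij}>0$ only if $i$ attains this minimum. Therefore
\[
\Lambda:=\sum_j\lambda_j=\nabla f(x)\cdot x=2\Phi(x)+L(x).
\]
When the size of job $j$ is set to $0$, all terms of $f$ that involve $j$ vanish. So $F(p^{(j)})=f(x')$ for some $x'\ge0$ that fully assigns all other jobs and has $x'_{ij}=0$ for all $i$. By convexity,
\[
f(x')\ge f(x)+\nabla f(x)\cdot(x'-x)\ge f(x)+\sum_{k\ne j}\lambda_k-\Lambda=F(p)-\lambda_j .
\]
Summing over $j$ gives $\marg(p)\le\Lambda$.

Let $x^*$ be the assignment of an optimal schedule for $p$. Then $\OPT(p)=\Phi(x^*)+L(x^*)/2$ and $L(x^*)\le\OPT(p)$. If all speeds are $0$ or $1$, then $L$ is constant on the fractional assignments. In that case $\Phi(x)\le\Phi(x^*)$, and hence $\Lambda\le2\Phi(x^*)+L(x^*)=2\,\OPT(p)$.

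For general speeds, positive semidefiniteness gives $2\langle x,x^*\rangle\le\Phi(x)/\varphi+\varphi\,\Phi(x^*)$. As $\Phi(x)\le\Lambda/2$, we obtain
\begin{align*}
\Lambda\ \le\ \nabla f(x)\cdot x^*&=2\langle x,x^*\rangle+L(x^*)\\
&\le\frac\Lambda{2\varphi}+\varphi\,\OPT(p)+\Big(1-\frac\varphi2\Big)L(x^*)
\ \le\ \frac\Lambda{2\varphi}+\Big(1+\frac\varphi2\Big)\OPT(p).
\end{align*}
Thus $\Lambda\le\frac{\varphi(2+\varphi)}{2\varphi-1}\,\OPT(p)=\varphi^2\,\OPT(p)$, using $2\varphi-1=\sqrt5$ and $2+\varphi=\sqrt5\,\varphi$.
\end{proof}

\subsection{Unrelated Machines with Release Dates}

Release dates can be added without further information on the sizes. On each machine, we merge the given order with the order of the release dates.

\begin{lemma}\label{lem:merge}
Consider jobs on one machine without precedence constraints, an order $\sigma$, and $0<\alpha<1$. Let $c_\sigma(p)$ be the cost of $\sigma$ for processing times $p$ when release dates are ignored. From $\sigma$, the weights and the release dates, one can compute in polynomial time an order $\tau$ with the following property. For every $p$, starting the jobs as early as possible in the order $\tau$ costs at most
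\[
\frac1\alpha\,c_\sigma(p)+\frac1{1-\alpha}\sum_jw_jr_j .
\]
\end{lemma}
\begin{proof}
For any order $\pi$, let $u_j^\pi$ be the total weight of $j$ and all jobs after it, so that $c_\pi(p)=\sum_ju^\pi_jp_j$. Let $\eta$ be an order by non-decreasing release dates. Let $\tau$ sort the jobs by non-increasing value of
\[
z_j=\min\big\{u^\sigma_j/\alpha,\ u^\eta_j/(1-\alpha)\big\}.
\]
Every job $k$ that equals or follows $j$ in $\tau$ has $u_k^\sigma\le\alpha z_j$ or $u_k^\eta\le(1-\alpha)z_j$. In any order $\pi$, the jobs with $u^\pi_k\le y$ form a suffix of total weight at most $y$. Hence $u_j^\tau\le z_j$. In particular, $c_\tau(p)\le c_\sigma(p)/\alpha$.

Let $\bar r_k$ be the largest release date among $k$ and the jobs before it in $\tau$. Release dates postpone job $k$ by at most $\bar r_k$. For $0\le t<\max_j r_j$, let $j(t)$ be the first job in $\tau$ with release date greater than $t$. Then
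\[
\sum_{k:\ \bar r_k>t}w_k=u^\tau_{j(t)}\le\frac{u^\eta_{j(t)}}{1-\alpha}\le\frac1{1-\alpha}\sum_{k:\ r_k>t}w_k .
\]
Integrating over $t$ gives $\sum_kw_k\bar r_k\le\frac1{1-\alpha}\sum_kw_kr_k$.
\end{proof}

This yields the remaining part (f) of Theorem~\ref{thm:main}.

\begin{corollary}
There is a polynomial-time single-sample policy that is $(1+\varphi\sqrt\kappa)^2$-competitive on the $\kappa$-instances of $\sched{R}{r_j}{\wC}$.
\end{corollary}
\begin{proof}
Compute the assignment and the orders of the convex policy, ignoring release dates. Then apply Lemma~\ref{lem:merge} on each machine. Ignoring release dates does not increase $\OPT$, and $\sum_jw_jr_j\le\OPT(P)$. By Theorem~\ref{thm:convex}, the ratio is at most $\varphi^2\kappa/\alpha+1/(1-\alpha)$. Choose $\alpha=\varphi\sqrt\kappa/(1+\varphi\sqrt\kappa)$.
\end{proof}

\section{Related Machines with Precedence Constraints}\label{sec:negative}

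If different speeds and precedence constraints occur together, one long job on a slow machine can hold up almost all the weight. Here no policy is within a constant factor of the prophet. Moreover, a fixed number of samples is polynomially worse than knowledge of the distributions.

\begin{theorem}\label{thm:negative}
Consider $\sched{Q}{\prc}{\wC}$ with exponential sizes.
\begin{enumerate}
\item Every informed policy has competitive ratio $\Omega(\log n/\log\log n)$.
\item Fix $k\ge1$. For every policy that sees only $k$ independent samples per job, there are instances on which its expected cost is $\Omega(n^{1/(k+2)}/\log n)$ times that of an informed policy.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n$ be large and even, and let $1\le K\le n$. There are $n$ slow machines of speed $1$ and one fast machine of speed $n/K$. There are $n$ ordinary jobs of weight $1$. They all precede a final job of weight $n$, whose size is exponential with mean $1$. Let $M$ be the time at which the last ordinary job finishes. Every schedule costs at least $nM$. Starting the final job at time $M$ gives expected cost at most $2n(\E[M]+1)$. So it suffices to compare the values of $\E[M]$.

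\emph{Claim.} Suppose that, given the samples and random bits of a policy, the sizes are independent, and that each ordinary job satisfies
\begin{equation}\label{eq:tail}
\Prob[P_j>t]\ge e^{-t}\quad\text{for all }t\ge0,\qquad\Prob[P_j\ge K]\ge\frac1{en}.
\end{equation}
Then $\E[M]=\Omega(K)$ under this policy.

To prove the claim, condition on the samples and random bits. Write $P_j=q_j(U_j)$, where $q_j$ is the conditional quantile function and the $U_j$ are independent and uniform on $(0,1)$. By \eqref{eq:tail}, $q_j(u)\ge-\ln(1-u)$ for all $u$, and $q_j(u)\ge K$ for $u>1-1/(en)$. The policy is non-anticipatory, so $U_j$ may be drawn at the moment when $j$ starts. Take two independent sequences $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ of independent uniform variables. An ordinary job receives the next unused $X_l$ if it starts on a slow machine, and the next unused $Y_l$ otherwise. The two events
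\[
\max_{l\le n/2}X_l>1-\frac1{en}\qquad\text{and}\qquad\sum_{l\le n/2}-\ln(1-Y_l)\ge\frac n4
\]
are independent. The first has probability at least $1-e^{-1/(2e)}$. The probability of the second tends to $1$, by the law of large numbers. Suppose that both occur. If at least $n/2$ ordinary jobs run on slow machines, then $M\ge K$. Otherwise at least $n/2$ run on the fast machine, and $M\ge K/4$. This proves the claim.

\emph{Part 1.} Let $K=\ln n$, and let all sizes have mean $1$. Then \eqref{eq:tail} holds, so every informed policy has $\E[M]=\Omega(\log n)$. The prophet can give each ordinary job of size at most $\ln K$ its own slow machine, and put the others on the fast machine. The expected time needed on the fast machine is
\[
\frac Kn\cdot n\int_{\ln K}^\infty te^{-t}\,dt=\ln K+1 .
\]
This schedule has $\E[M]\le2\ln\ln n+1$.

\emph{Part 2.} Let $K=n^{1/(k+2)}$. We choose the instance at random. Independently, each ordinary job is \emph{long}, with mean $K$, with probability $\delta=K^{-2}$. Otherwise it is \emph{short}, with mean $1$. The likelihood ratio of long against short for one sample $s$ is $K^{-1}e^{s-s/K}\ge K^{-1}$. Given all samples, the jobs are still independent, and each is long with probability at least
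\[
\frac{\delta K^{-k}}{\delta K^{-k}+1-\delta}\ \ge\ \delta K^{-k}=\frac1n .
\]
Hence \eqref{eq:tail} holds, and the policy has $\E[M]=\Omega(K)$ on average over the instances.

An informed policy can put the long jobs on the fast machine and give each short job its own slow machine. On average over the instances, the fast machine then needs time $(K/n)\cdot n\delta K=1$. The longest short job has expected size at most $1+\ln n$. So this policy has $\E[M]\le2+\ln n$ on average. The two average costs differ by a factor $\Omega(K/\log n)$, and hence so do the expected costs on at least one instance.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:final}

For independent NBUE sizes, one sample per job achieves the optimal ratio $2$ against the prophet in cases (a)--(c) of Theorem~\ref{thm:main}. In these cases, neither more samples nor the distributions themselves improve the worst case. The same holds, with ratio $2\kappa$, for every bound $\kappa$ on the restart ratio. For all sixteen problems of Corollary~\ref{cor:dichotomy}, one sample gives a constant ratio whenever known distributions do.

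We have not shown that the ratios in (d)--(f) are tight. The only lower bound we prove for these problems is $2\kappa$. The most natural open question is whether one sample gives ratio $2$ for NBUE jobs on unrelated machines with arbitrary weights. It would also be interesting to determine how many samples are needed to approximate the best informed policy for $\sched{Q}{\prc}{\wC}$ within a constant factor. By Theorem~\ref{thm:negative}, no fixed number is enough. Finally, Lemma~\ref{lem:follow} is not specific to scheduling. It gives a single-sample prophet inequality for every linear minimization problem with non-negative solution vectors and independent NBUE costs whose total marginal cost is at most a constant times the optimum.

\begin{thebibliography}{99}\small
\bibitem{AT} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.
\bibitem{AKW} P.~D.~Azar, R.~Kleinberg, and S.~M.~Weinberg. Prophet inequalities with limited information. In \emph{SODA}, 2014.
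\bibitem{BK} N.~Bansal and S.~Khot. Optimal long code test with one free bit. In \emph{FOCS}, 2009.
\bibitem{BIL} M.~Blue, S.~Im, and A.~Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255, 2026.
\bibitem{BCS} J.~Bruno, E.~G.~Coffman, Jr., and R.~Sethi. Scheduling independent tasks to reduce mean finishing time. \emph{Communications of the ACM} 17, 1974.
\bibitem{CD} S.~Chawla and T.~Dang. Single-sample prophet inequalities: A combinatorial to single-item reduction. arXiv:2610.03660, 2026.
\bibitem{CMNS} C.~Chekuri, R.~Motwani, B.~Natarajan, and C.~Stein. Approximation techniques for average completion time scheduling. \emph{SIAM Journal on Computing} 31, 2001.
\bibitem{CCGMO} R.~Cole, J.~R.~Correa, V.~Gkatzelis, V.~Mirrokni, and N.~Olver. Inner product spaces for MinSum coordination mechanisms. In \emph{STOC}, 2011.
\bibitem{CLLS} R.~Cosson, J.~Li, A.~Lindermayr, and J.~Schl\"oter. Online scheduling with a stochastic signal. arXiv:2607.17784, 2026.
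\bibitem{GQSSW} M.~X.~Goemans, M.~Queyranne, A.~S.~Schulz, M.~Skutella, and Y.~Wang. Single machine scheduling with release dates. \emph{SIAM Journal on Discrete Mathematics} 15, 2002.
\bibitem{Horn} W.~A.~Horn. Minimizing average flow time with parallel machines. \emph{Operations Research} 21, 1973.
\bibitem{JW} S.~J\"ager and P.~Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. In \emph{SOSA}, 2024. arXiv:2309.12031.
\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov, and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20, 1980.
\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters} 47, 1993.
\bibitem{MSU} R.~H.~M\"ohring, A.~S.~Schulz, and M.~Uetz. Approximation in stochastic scheduling: The power of LP-based priority policies. \emph{Journal of the ACM} 46, 1999.
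\bibitem{MPT} R.~Motwani, S.~Phillips, and E.~Torng. Nonclairvoyant scheduling. \emph{Theoretical Computer Science} 130, 1994.
\bibitem{RU} P.~te Rietmole and M.~Uetz. Sequencing stochastic jobs with a single sample. arXiv:2308.11461, 2023.
\bibitem{Rothkopf} M.~H.~Rothkopf. Scheduling with random service times. \emph{Management Science} 12, 1966.
\bibitem{RWW} A.~Rubinstein, J.~Z.~Wang, and S.~M.~Weinberg. Optimal single-choice prophet inequalities from samples. In \emph{ITCS}, 2020.
\bibitem{SSS} M.~Scharbrodt, T.~Schickinger, and A.~Steger. A new average case analysis for completion time scheduling. \emph{Journal of the ACM} 53, 2006.
\bibitem{Schulz} A.~S.~Schulz. Stochastic online scheduling revisited. In \emph{COCOA}, 2008.
\bibitem{Skutella} M.~Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. \emph{Journal of the ACM} 48, 2001.
\bibitem{SSU} M.~Skutella, M.~Sviridenko, and M.~Uetz. Unrelated machine scheduling with stochastic processing times. \emph{Mathematics of Operations Research} 41, 2016.
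\bibitem{SU} M.~Skutella and M.~Uetz. Stochastic machine scheduling with precedence constraints. \emph{SIAM Journal on Computing} 34, 2005.
\bibitem{Smith} W.~E.~Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly} 3, 1956.
\bibitem{SouzaSteger} A.~Souza and A.~Steger. The expected competitive ratio for weighted completion time scheduling. \emph{Theory of Computing Systems} 39, 2006.
\end{thebibliography}

\end{document}
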